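# Online Learning on Strange Attractors: Dimension and Degree

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Smale and Zhou [21] studied online learning from examples whose marginal distributions converge to the Sinai–Ruelle–Bowen (SRB) measure of an Axiom A attractor. The geometry of the attractor does not appear in their exponents. This paper asks how it enters the true learning rate: how many dimensions does the learner pay for?

With a Gaussian kernel and inputs filling a domain of $\mathbb R^d$, the squared error after $T$ examples is roughly $(\log T)^d/T$. On a strange attractor one might expect a fractal dimension in place of $d$.

We show that for real-analytic dynamics the exponent is always an integer. It can be smaller than $d$ and far larger than the Hausdorff dimension.

The leading constant takes discrete values as well. If the attractor lies in an algebraic variety of that integer dimension, the normalized constant is the degree of the smallest such variety. Otherwise it is infinite. The averaged online algorithm attains both the exponent and the constant.

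For $C^\infty$ dynamics the exponent need not exist. When the constant is infinite, we determine the rate only up to a power of $\log\log T$. Flows and sampling along a single orbit are not treated.

## 2 General Setting of Learning on an Attractor

Let $X\subset\mathbb R^d$ be a closed ball, let $K(x,u)=e^{-|x-u|^2/2}$, and let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$ on $X$. Write $K_x=K(x,\cdot)$. Other kernel widths reduce to this one by scaling.

Let $S$ be a real-analytic diffeomorphism of an open subset of $\mathbb R^d$ onto its image. Throughout, $\Lambda\subset X$ is a topologically mixing Axiom A attractor of $S$ which is not a single point. Denote its SRB measure by $\mu$ and its unstable dimension by $d_u\ge1$. We write $\|\cdot\|_\mu$ for the $L^2_\mu$ norm and $\|\cdot\|_A$ for the supremum norm on a set $A$. Positive constants $C,c$ may change from line to line.

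The sampling is that of [21]. The examples $(x_t,y_t)$ are independent. The distribution of $y$ given $x$ does not depend on $t$, is supported in $[-M,M]$, and has mean $f_\rho(x)$. The distribution $\rho_X^{(t)}$ of $x_t$ satisfies, for some $0<s\le1$ and $0<\alpha<1$,

$$\Big|\int\varphi\,d\rho_X^{(t)}-\int\varphi\,d\mu\Big|\le C\alpha^t\|\varphi\|_{C^s(X)}\qquad\text{for all }\varphi\text{ in the Hölder space }C^s(X).\tag{2.1}$$

This includes i.i.d. sampling from $\mu$.

For a large horizon $T$ we run the algorithm of [21] with constant parameters,

$$f_1=0,\qquad f_{t+1}=f_t-p\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad p=\frac1{\log\log T},\quad\lambda=\frac1T,\tag{2.2}$$

and output $\bar f_T=\frac1T\sum_{t\le T}f_t$. The *risk* of an estimator $\hat f$ is the supremum of $\mathbb E\|\hat f-f_\rho\|_\mu^2$ over all conditional distributions as above with $\|f_\rho\|_K\le1$. The *minimax risk* is the infimum of the risk over all estimators using $T$ examples.

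Two invariants of the attractor will describe these risks. Call $\Sigma_x=\Lambda\cap W^s_{loc}(x)$ the *slice* through $x\in\Lambda$.

**Definition 1.** *Let $\Lambda^{(j)}$ be the set of $x\in\Lambda$ such that some neighborhood of $x$ in $\Sigma_x$ lies in a $j$-dimensional complex submanifold of $\mathbb C^d$. Let $k$ be the least $j$ with $\mu(\Lambda^{(j)})>0$. The **analytic dimension** of $\Lambda$ is $D=d_u+k$.*

Slices have no isolated points and stable manifolds are analytic, so $2\le D\le d$. Analytic conjugacy preserves $D$.

**Definition 2.** *Let $Z$ be the smallest complex algebraic subset of $\mathbb C^d$ containing $\Lambda$. The **degree** of $\Lambda$ is $\delta=\deg Z$ if $\dim Z=D$, and $\delta=\infty$ otherwise.*

We shall see that every component of $Z$ has dimension at least $D$. In particular $\delta=1$ when $D=d$.

## 3 Main Results on Learning Rates

We begin with two examples, verified in subsection 5.3.

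**Example 1.** *For $d\ge3$, identify $(\mathbb R/2\pi\mathbb Z)\times(-1,1)^{d-1}$ with an open set in $\mathbb R^d$ by*
$$(\omega,v)\mapsto\big((2+v_1)\cos\omega,\ (2+v_1)\sin\omega,\ v_2,\dots,v_{d-1}\big).$$
*Let $a_1,\dots,a_{d-1}\in(0,\frac14)$ have rationally independent logarithms, and let $0\le c_j\le\frac12$. The map*
$$S(\omega,v)=\big(2\omega,\ a_1v_1+\tfrac12\cos\omega,\ a_2v_2+\tfrac12\sin\omega,\ (a_jv_j+c_j\cos\omega)_{j\ge3}\big)$$
*has a solenoid attractor with $D=3+\#\{j:c_j\ne0\}$ and $\delta=1$. Its Hausdorff dimension tends to $1$ as $\max a_j\to0$.*

**Example 2.** *Take $d=4$ and $c_3=0$ above, and conjugate $S$ by $(x,x_4)\mapsto(x,x_4+h(x))$, where $x\in\mathbb R^3$. For $h=x_1^q$ we get $D=3$ and $\delta=q$. For $h=e^{x_1}$ we get $D=3$ and $\delta=\infty$.*

The main result says that $D$ and $\delta$ govern the learning rate.

**Theorem 1.** *Assume (2.1). Let $\mathcal R_T$ be either the minimax risk or the risk of $\bar f_T$. Then $\mathcal R_T=O((\log T)^D/T)$ and*
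$$\lim_{T\to\infty}T\Big(\frac{\log\log T}{\log T}\Big)^{D}\mathcal R_T=\frac{M^2\,\delta}{D!}.\tag{3.1}$$
*In particular $\mathcal R_T=(\log T)^{D+o(1)}/T$ in every case.*

For instance, all the attractors under consideration in the plane have the same asymptotic risk $\frac{M^2}{2T}(\log T/\log\log T)^2$, whatever their dimension, entropy or Lyapunov exponents.

### 3.1 Eigenvalues of the integral operator

Let $Lf=\int f(x)K_x\,d\mu(x)$ on $\mathcal H_K$, so that $\langle Lf,f\rangle_K=\|f\|_\mu^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its positive eigenvalues and put $N(\lambda)=\#\{j:\sigma_j>\lambda\}$. Theorem 1 comes from the following Weyl law.

**Theorem 2.** *With $\ell=\log(1/\lambda)$, we have $N(\lambda)=O(\ell^D)$ as $\lambda\to0$, and*
$$\lim_{\lambda\to0}\Big(\frac{\log\ell}{\ell}\Big)^{D}N(\lambda)=\frac{\delta}{D!}.\tag{3.2}$$

Thus the spectrum determines $D$, decides whether $\Lambda$ lies in an algebraic variety of dimension $D$, and if so gives its degree.

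**Remark 1.** *Analyticity cannot be weakened to smoothness. In Example 2, for a residual set of $h\in C^\infty(\mathbb R^3)$, the ratio $\log N(\lambda)/\log\ell$ has lower limit at most $3$ and upper limit at least $4$.*

For Lebesgue measure on an interval, asymptotics of this type go back to Widom [25]. Kühn [15] found the corresponding order of covering numbers on a cube, and Belkin [5] proved $N(\lambda)=O(\ell^d)$ for arbitrary measures. Sharp width asymptotics for holomorphic functions on suitable non-pluripolar sets are given in [4].

The closest work we know is that of Altschuler and Parrilo [1]. They bound the approximate rank of a kernel on an algebraic variety by its Hilbert function. This is the idea of the upper estimate in (3.2) when $\delta<\infty$. Theorem 2 adds a matching lower estimate on fractal attractors, an integer exponent without any algebraic hypothesis, and the converse statement that a finite constant forces algebraicity.

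Fractal dimensions do enter the known rates when targets have finite smoothness and the kernel width shrinks [14]. The kernel dimension studied in [23] vanishes for the Gaussian kernel, so it does not distinguish our examples.

### 3.2 Main difficulty in the fractal case

Definition 1 concerns only individual slices, and the stable foliation is in general just Hölder continuous. So no $D$-dimensional manifold containing $\Lambda$ is given to us. The next two propositions, proved in Section 5, take its place.

Fix a ball $\Omega\subset\mathbb C^d$, centered at $0$, containing the unit neighborhood of $X$. A *piece* of a set is a nonempty relatively open subset. A set is *pluripolar* if some plurisubharmonic (psh) function $u\not\equiv-\infty$ equals $-\infty$ on it.

**Proposition 1.** *For each $n\ge1$, the bounded holomorphic functions on $\Omega$ have a subspace of codimension at most $Cn^D$ on which $\|F\|_\mu\le Ce^{-cn}\|F\|_\Omega$.*

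**Proposition 2.** *There is a linear map $\pi:\mathbb C^d\to\mathbb C^D$ under which every piece of $\Lambda$ has a non-pluripolar image.*

Non-pluripolarity in the ambient space was obtained by other methods for certain attracting sets in projective space [11], and for invariant sets of positive entropy in complex dimension two [7].

## 4 Measures Induced on Stable Manifolds

We use the following standard properties of $\Lambda$; see [10, 24].

**(H1)** The map $S$ extends biholomorphically near $\Lambda$. The local stable and unstable manifolds of the extension are holomorphic graphs of uniform size, since the graph transform preserves holomorphy. The unstable one at $x$ is parametrized by a holomorphic, uniformly bi-Lipschitz map $\tau_x$ from the unit ball of $\mathbb C^{d_u}$ into $\Omega$, real on real points, with $\tau_x(0)=x$.

**(H2)** For nearby $x,w\in\Lambda$, the point $[x,w]=W^s_{loc}(x)\cap W^u_{loc}(w)$ belongs to $\Lambda$ and depends continuously on $(x,w)$. Each unstable manifold is dense in $\Lambda$, and hence meets every piece of every slice.

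**(H3)** There are Markov partitions of arbitrarily small diameter, with boundaries of measure zero. On each rectangle, $\mu$ has density bounded above and below with respect to the product of volume on an unstable side and a fully supported measure on a stable side. Local stable holonomies have bounded Jacobians.

**(H4)** The measure $\mu$ is mixing, and $\mu(B(x,\epsilon))\ge c\epsilon^{C}$ for $x\in\Lambda$ and $\epsilon\le1$.

Replacing $S$ by a power, we may assume that it multiplies distances in complex local stable manifolds by factors between $4\kappa$ and $1/16$, for some $\kappa>0$.

Given a Markov partition, a *cell* is the intersection of the interior of a rectangle with a local stable manifold through it. Each cell $\xi$ carries a conditional measure $\mu_\xi$, comparable to the stable factor in (H3). By the Markov property, a cell is, up to a null set, a finite union of sets $S^n\xi'$ with $\xi'$ a cell. These sets generate an increasing sequence of finite $\sigma$-algebras $\mathcal F_n$ on $\xi$, whose atoms shrink to points. For almost every $\xi$, the normalized restriction of $\mu_\xi$ to each $S^n\xi'$ is the image of $\mu_{\xi'}$.

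For the basic facts on psh functions, including compactness and Hartogs' lemma, see [13].

### 4.1 Discs containing the slices

A *$j$-disc* of radius $r$ centered at $x$ is a set
$$V=\{x+v+g(v):v\in P,\ |v|<r\},$$
where $P\subset\mathbb C^d$ is a $j$-dimensional subspace and $g$ is holomorphic with values in $P^\perp$, $g(0)=0$ and $\|Dg\|\le1$. The coordinate $v/r$ identifies $V$ with the unit ball. We write $aV$ for the part with $|v|<ar$.

For small $r$, the pairs $(x,V)$ with $x\in\Lambda$ and $\Sigma_x\cap B(x,r)\subset V$ form a compact set. This follows from Montel's theorem and (H2): if $x_i\to x$, a point $y\in\Sigma_x\cap B(x,r)$ is the limit of $[x_i,y]\in\Sigma_{x_i}$. Hence each $\Lambda^{(j)}$ is $\sigma$-compact. It is also invariant, so $\mu(\Lambda^{(k)})=1$ by ergodicity.

From now on all discs have dimension $k$. Let $G_r$ be the set of centers of the pairs just described. Then $\mu(G_r)\to1$ as $r\to0$. Fix any sufficiently small $r$, with $\mu(G_r)>\frac12$, and a Markov partition of diameter less than $r/8$.

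Call a cell *typical* if it misses $\Lambda^{(k-1)}$. This null set is relatively open in each slice, so almost every cell is typical by (H3). We have the following uniqueness principle.

**(U)** *If a connected $k$-dimensional complex submanifold contains a piece of a typical cell, then a holomorphic function on it which vanishes on that piece vanishes identically.*

Otherwise the piece would lie in an analytic set of dimension less than $k$. Passing repeatedly to the singular locus, we could assume that it contains a regular point of that set. Such a point belongs to $\Lambda^{(k-1)}$.

Call a typical cell $\xi$ *regular* if it meets $G_r$. The regular cells have total measure greater than $\frac12$. For each of them choose, measurably, a disc $V_\xi$ of radius $r$ with $\xi\subset\frac18V_\xi$. By (U), this disc lies in a complex local stable manifold.

Let $y$ be a point of a regular cell $\xi$, and let $\xi^n$ be the cell of $S^{-n}y$; these are defined for almost every $y$. Call the time $n$ regular if $\xi^n$ is regular, and then put
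$$V_n=S^nV_{\xi^n},\qquad V_n'=S^n(\tfrac12V_{\xi^n}).$$
Let $B_n(y,\epsilon)$ be the ball about $y$ in the coordinate which identifies $V_n$ with the unit ball. For regular times $n<n'$,
$$B_n(y,\kappa^{n'-n})\subset V'_{n'}\subset V_{n'}\subset V_n'.\tag{4.1}$$

To check this, put $j=n'-n$. The manifold $S^jV_{\xi^{n'}}$ has diameter less than $3r/16$ and contains a piece of $\xi^n\subset\frac18V_{\xi^n}$. So it projects into the base of $\frac12V_{\xi^n}$. By (U) it satisfies the equations of that graph, which gives the last inclusion. The map $S^j$ between the two discs is holomorphic and injective, hence open. It takes the boundary of $\frac12V_{\xi^{n'}}$ to distance at least $(4\kappa)^j\cdot3r/8>\sqrt2\,r\kappa^j$ from $S^{-n}y$. This gives the first inclusion.

For a psh function $u\not\equiv-\infty$ on $V_\xi$ and a regular time $n\ge1$, set
$$m_n=\sup_{V_n}u,\qquad \Delta_n=m_n-\sup_{V_n'}u.$$
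These quantities are finite and $\mathcal F_n$-measurable. By (4.1), $m_{n'}\le m_n-\Delta_n$ for regular $n'>n$, so sums of the $\Delta_n$ telescope. Following such a doubling index through scales is familiar from propagation of smallness [17].

### 4.2 Analytic subsets of the discs

**Lemma 1.** *For almost every regular cell $\xi$, the measure $\mu_\xi$ vanishes on all proper analytic subsets of $V_\xi$.*

*Proof.* By the ergodic theorem, we may assume that for $\mu_\xi$-almost every $y$ the backward orbit is equidistributed for $\mu$ and the regular times have density greater than $\frac12$.

Suppose that a holomorphic function $g\not\equiv0$ on $V_\xi$ has $\mu_\xi\{g=0\}>0$. By the martingale convergence theorem, we can choose such a point $y$ with
$$\mu_{\xi^n}\{g\circ S^n=0\}\to1.\tag{4.2}$$
Take $u=\log|g|$. Since $g$ vanishes to finite order at $y$, telescoping gives
$$\sum_{1\le n\le J,\ n\text{ regular}}\Delta_n\le\sup_{V_0'}u-\sup_{B_0(y,\kappa^J)}u\le C_0J.$$
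So the set $I$ of regular times with $\Delta_n\le4C_0$ has lower density at least $\frac14$. By equidistribution, the limit points of $(S^{-n}y)_{n\in I}$ form a set of measure at least $\frac14$. One of them, say $z$, lies in a typical cell.

Pass to a subsequence of $I$ along which $S^{-n}y\to z$, the discs $V_{\xi^n}$ converge to a disc $V$, and the functions $e^{-m_n}g\circ S^n$ converge to a function $g_\infty$ on $V$. Since $\Delta_n\le4C_0$, we have $g_\infty\not\equiv0$.

Let $z'$ be in the cell of $z$. By (H3), each ball about $z'$ has $\mu_{\xi^n}$-measure bounded below for large $n$ in the subsequence. By (4.2), it eventually contains a zero of $g\circ S^n$ in $\xi^n$. Hence $z'\in V$ and $g_\infty(z')=0$. This contradicts (U). □

### 4.3 Pluripolar subsets of the discs

Let $\mathbb B$ be the unit ball of $\mathbb C^k$. Let $\mathcal U$ be the set of psh functions $u\le0$ on $\mathbb B$ with $\sup_{\frac12\mathbb B}u\ge-1$. It is compact in $L^1_{loc}$. Put $m(u,y,\epsilon)=\sup_{B(y,\epsilon)}u$.

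**Lemma 2.** *If a probability measure $\nu$ on $\frac18\mathbb B$ vanishes on proper analytic subsets of $\mathbb B$, then*
$$\sup_{u\in\mathcal U}\int|m(u,y,\epsilon)|\,d\nu(y)=o(\log(1/\epsilon))\qquad\text{as }\epsilon\to0.$$

*Proof.* The function $m$ is convex in $\log\epsilon$. Therefore
$$q_\epsilon(u,y)=\frac{m(u,y,3/4)-m(u,y,\epsilon)}{\log(3/(4\epsilon))}$$
decreases, as $\epsilon\downarrow0$, to the Lelong number of $u$ at $y$. By Siu's theorem [20], the points with positive Lelong number form a countable union of proper analytic subsets. So $\int q_\epsilon\,d\nu$ decreases to $0$ for each $u$.

By Hartogs' lemma, $q_\epsilon$ is continuous on $\mathcal U\times\frac18\overline{\mathbb B}$. Dini's theorem then makes the convergence uniform in $u$. Finally $-1\le m(u,y,3/4)\le0$. □

**Proposition 3.** *For almost every regular cell $\xi$, every psh function $u\not\equiv-\infty$ on $V_\xi$ is finite $\mu_\xi$-almost everywhere.*

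*Proof.* Call a regular cell *good* if its conditional measure $\nu$, in the coordinate of its disc, satisfies
$$\int|m(v,y,\kappa^J)|\,d\nu(y)\le J/32\qquad\text{for all }v\in\mathcal U,\ J\ge J_0.\tag{4.3}$$
By Lemmas 1 and 2, we can fix $J_0$ so that the good cells have total measure greater than $\frac12$. Call a time $n$ good if $\xi^n$ is good.

Let $I_i=[4^i,2\cdot4^i)$, and fix $i_0$ with $4^{i_0}\ge J_0$. Let $\mathcal E_i$ be the event that at least half the times in each of $I_{i_0},\dots,I_i$ are good, with $\mathcal E_{i_0-1}=\xi$. For almost every $\xi$, the ergodic theorem gives $\mu_\xi(\bigcap_i\mathcal E_i)\to1$ as $i_0\to\infty$. So it suffices to work on this intersection. Expectations below are taken with respect to $\mu_\xi$.

For a good time $n\in I_i$, put $J=8\cdot4^i$ and
$$a_n=m_n-\sup_{B_n(y,\kappa^J)}u.$$
Applying (4.3) to $(u-m_n)/\Delta_n$ on $V_n$ gives
$$\mathbb E(a_n\mid\mathcal F_n)\le4^{i-1}\Delta_n.\tag{4.4}$$
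This also holds if $\Delta_n=0$, since $u$ is then constant on $V_n$.

With sums taken over the good times in $I_i$, define
$$A_i=\sum\Delta_n,\qquad \bar a_i=2\cdot4^{-i}\sum a_n.$$
By (4.1) and telescoping, for every good $n\in I_i$ and every good $n'\in I_{i+1}$,
$$A_{i+1}\le a_n,\qquad m_n-m_{n'}\le a_n.\tag{4.5}$$
Averaging over $n$ gives $A_{i+1}\le\bar a_i$ on $\mathcal E_i$. Since $\mathcal E_{i-1}\in\mathcal F_n$ for $n\in I_i$, inequality (4.4) yields
$$\mathbb E(A_{i+1}1_{\mathcal E_i})\le\mathbb E(\bar a_i1_{\mathcal E_{i-1}})\le\tfrac12\,\mathbb E(A_i1_{\mathcal E_{i-1}}).$$
The variable $A_{i_0}$ takes finitely many values. So these expectations decay geometrically, and $\sum_i\bar a_i<\infty$ almost surely on $\bigcap_i\mathcal E_i$.

Let $\bar m_i$ be the average of $m_n$ over the good times in $I_i$. On the same event, (4.5) gives $\bar m_i-\bar m_{i+1}\le\bar a_i$. Thus the decreasing sequence $m_n$ is bounded below. The sets $V_n$ shrink to $y$, so upper semicontinuity gives $u(y)=\lim m_n>-\infty$. □

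## 5 From the Slices to the Attractor

### 5.1 The upper bound on dimension

We make a function small on a few slices and then pass to the unstable manifolds crossing them. The slices are chosen at random because the stable holonomy preserves volume up to constants, although it may distort distances.

**Lemma 3.** *Let $v_1,\dots,v_m$ be i.i.d. in the ball of radius $\frac14$ about $0$ in $\mathbb R^{d_u}$, with density at most $H$. There are $C,\gamma>0$, depending only on $H$ and $d_u$, such that for $m\ge Cn^{d_u}$ the following holds with probability at least $1-2^{-n}$. Every holomorphic function $h$ on the complex unit ball with $|h|\le1$ and $\max_i|h(v_i)|\le2^{-n}$ satisfies $|h(0)|\le C2^{-\gamma n}$.*

*Proof.* The sets $\{Q>0\}$, for real polynomials $Q$ of degree at most $2n$, have VC dimension at most $(2n+1)^{d_u}$. By the $\epsilon$-net theorem [8], with the stated probability the sample meets every such set of probability at least $\frac12$.

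Let $P$ be the Taylor polynomial of $h$ of degree $n-1$. Then $|h-P|\le2^{-n}$ for $|v|\le\frac14$. The set $\{|P|^2>4^{1-n}\}$ misses the sample, so its probability is less than $\frac12$. Hence $|h|\le3\cdot2^{-n}$ on a subset $A$ of the real ball of volume at least $1/(2H)$.

Propagation of smallness from measurable sets [2] gives $|h(0)|\le C\|h\|_A^\gamma$, with constants depending only on the dimension and a lower bound for the volume of $A$. □

*Proof of Proposition 1.* Let $\|F\|_\Omega\le1$. It suffices to treat the interior $R$ of one Markov rectangle. By mixing, there is a $j$ such that $R'=R\cap S^{-j}G_r$ has positive measure.

For $x\in R'$, the map $S^j$ takes the cell of $x$ into $\frac18V$ for a disc $V$ of radius $r$. The function $F\circ S^{-j}$ is holomorphic and bounded by $1$ on a fixed complex neighborhood of $\Lambda$. Cover the image of the cell by a bounded number of coordinate balls in $V$ whose doubles lie in $V$ and in this neighborhood. Require $F\circ S^{-j}|_V$ to vanish to order $n$ at their centers. These are at most $Cn^k$ linear conditions. By the Schwarz lemma they imply $|F|\le2^{-n}$ on the cell of $x$.

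Now draw $x_1,\dots,x_m$ independently from $\mu$ conditioned on $R'$. For each $w\in R$, the points $v_i=\tau_w^{-1}[x_i,w]$ satisfy the hypothesis of Lemma 3. By (H3), the bound $H$ does not depend on $w$. Take $m=\lceil Cn^{d_u}\rceil$. By Fubini's theorem, for some choice of the $x_i$ the conclusion of the lemma holds for all $w$ outside a set of measure at most $2^{-n}$.

Impose the conditions above for these $x_i$. There are $O(n^{d_u+k})$ of them. Applying the lemma to $h=F\circ\tau_w$ gives $\int_R|F|^2d\mu\le C2^{-2\gamma n}+2^{-n}$. □

### 5.2 The lower bound on dimension

For a compact set $E\subset\mathbb C^q$, let $W_n(E)$ be the largest modulus of the Vandermonde determinant $\det(a_i^\beta)_{i,\,|\beta|\le n}$ with all $a_i\in E$. The limit of $n^{-q-1}\log W_n(E)$ exists, and it is finite exactly when $E$ is not pluripolar [16]. The next argument follows Yamaguchi's proof of the subharmonicity of capacity.

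**Lemma 4.** *Let $\Gamma$ be a compact, uniformly bounded family of holomorphic maps from a ball about $0$ in $\mathbb C^k$ to $\mathbb C^q$. Put $E_b=\{g(b):g\in\Gamma\}$. If $E_0$ is not pluripolar, then $E_b$ is not pluripolar for almost every $b$.*

*Proof.* Choose $g_i\in\Gamma$ so that the points $g_i(0)$ attain $W_n(E_0)$. The functions
$$v_n(b)=n^{-q-1}\log|\det(g_i(b)^\beta)|$$
are psh and uniformly bounded above. Their values at $0$ are bounded below, and hence so are their means over the ball. Fatou's lemma gives $\limsup v_n(b)>-\infty$ almost everywhere. Finally $v_n(b)\le n^{-q-1}\log W_n(E_b)$. □

*Proof of Proposition 2.* Fix a piece $\Lambda_0$, and take $r$ so small that $\mu(\Lambda_0\cap G_r)>0$. By (H3), some local unstable manifold contains a compact set $E\subset\Lambda_0\cap G_r$ of positive volume whose points all lie in regular cells satisfying Proposition 3.

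Let $\mathcal V$ be the compact family of all discs of radius $r$ which are centered at some $x\in E$ and contain $\Sigma_x\cap B(x,r)$. By (U), such a disc agrees near $x$ with $V_\xi$, where $\xi$ is the cell of $x$. Also $\mu_\xi(\Lambda_0)>0$. So by Proposition 3, a psh function on $\mathbb C^d$ which equals $-\infty$ on $\Lambda_0$ equals $-\infty$ on every disc of $\mathcal V$.

By compactness there is a disc $V^*\in\mathcal V$, with center $x^*$, such that the centers of the discs in any closed neighborhood of $V^*$ fill a set of positive volume. The tangent space of $V^*$ at $x^*$ is stable. Together with the complexified unstable space it spans a space $\Pi$ of dimension $D$.

Let $\pi:\mathbb C^d\to\mathbb C^D$ be linear and injective on $\Pi$. Choose holomorphic coordinates $(a,b)\in\mathbb C^{d_u}\times\mathbb C^k$ near $\pi x^*$ in which $\pi\tau_{x^*}(a)=(a,0)$. For $V$ in a small closed neighborhood of $V^*$, the part of $V$ near its center projects onto a graph $a=g(b)$ over a fixed ball. These graphs form a family as in Lemma 4. The set $E_0\subset\mathbb R^{d_u}$ has positive volume, so it is not pluripolar.

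Suppose that $u$ is psh on $\mathbb C^D$ and equals $-\infty$ on $\pi\Lambda_0$. Applying the observation above to $u\circ\pi$, we see that $u=-\infty$ on all these graphs. By Lemma 4, $u(\cdot,b)\equiv-\infty$ for almost every $b$, so $u\equiv-\infty$. Thus $\pi\Lambda_0$ is not pluripolar.

Almost every linear map is injective on $\Pi$. So almost every $\pi$ works for all members of a countable base of pieces, and therefore for every piece. □

### 5.3 The examples

In Example 1, the attractor is covered by $O(2^n)$ tubes of bounded length and radius $O((\max a_j)^n)$. So its Hausdorff dimension is at most $1+\log2/\log(1/\max a_j)$.

Coordinates with $c_j=0$ vanish on $\Lambda$ and may be deleted. It remains to show that $k=d-1$ when all $c_j\ne0$. The stable manifolds are the fibers $\omega=\text{const}$, on which $S$ acts affinely with linear part $A=\operatorname{diag}(a_j)$. Let $(0,v^*)$ be the fixed point.

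If $k<d-1$, a holomorphic function $g\not\equiv0$ of the fiber coordinate vanishes on a piece of a slice. By (H2), this piece contains a point, with fiber coordinate $\bar v$, whose backward orbit tends to the fixed point. Among the nonzero terms $g_\beta v^\beta$ of $g(\bar v+v)$, exactly one has the largest weight $a^\beta$. For this term,
$$(a^\beta)^{-n}g(\bar v+A^nv)\to g_\beta v^\beta$$
locally uniformly. Since the slices vary continuously, $(v-v^*)^\beta=0$ at all points $(0,v)\in\Lambda$.

Consider the point of this slice whose past angles are $2\pi/2^n$, $n\ge1$. Each coordinate of $v-v^*$ is a positive multiple of
$$\sum_{n\ge1}a_j^{n-1}\big(\cos(2\pi/2^n)-1\big)<0\qquad\text{or}\qquad\sum_{n\ge1}a_2^{n-1}\sin(2\pi/2^n)>0.$$
This is a contradiction, so $k=d-1$.

In Example 2, the attractor is the graph of $h$ over the solenoid $\Lambda_3\subset\mathbb R^3$. By Proposition 2, $\Lambda_3$ is not pluripolar in $\mathbb C^3$. So for entire $h$, a polynomial relation $Q(x,h(x))=0$ on $\Lambda_3$ holds identically. The stated degrees follow.

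For Remark 1, we use Theorem 2, which is proved in the next section. The SRB measure is the lift to the graph of that of $\Lambda_3$, so each $\sigma_n$ depends continuously on $h$ in the uniform norm. Consider the open subsets of $C^\infty(\mathbb R^3)$
$$O_j=\{h:\sigma_n<e^{-n^{1/3-1/j}}\text{ for some }n>j\},\qquad O_j'=\{h:\sigma_n>e^{-n^{1/4+1/j}}\text{ for some }n>j\}.$$
Each $O_j$ contains all polynomials, so it is dense.

For $c_3>0$, the attractor of Example 1 in $\mathbb R^4$ is the graph over $\Lambda_3$ of $c_3h_*$, where
$$h_*=\sum_{n\ge1}a_3^{n-1}(\cos\omega)\circ S_3^{-n}$$
and $S_3$ is the three-dimensional map. Extend $\cos\omega$ and $S_3^{-1}$ from a neighborhood of $\Lambda_3$ to smooth, compactly supported maps on $\mathbb R^3$. The $C^l$ norms of the compositions grow at most exponentially, so $h_*\in C^l$ when $a_3$ is small enough.

For polynomial $h$, the graph of $h+c_3h_*$ is an analytic attractor with $D=4$, so it satisfies the inequality defining $O_j'$. Taking $c_3$ small and then smoothing gives elements of $O'_j$ which are $C^l$-close to $h$. As $l$ is arbitrary, $O_j'$ is dense. Baire's theorem proves the remark.

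## 6 Eigenvalues and the Algebraic Hull

We now prove Theorem 2. Complexifying $\mathcal H_K$ does not change the eigenvalues. By [22], its elements are the functions $K_0F$, where $K_0(x)=e^{-|x|^2/2}$, $F=\sum c_\beta x^\beta$ and $\|K_0F\|_K^2=\sum\beta!|c_\beta|^2$. Let $F_n$ be the Taylor polynomial of $F$ of degree $n$, and let $P$ be any polynomial of degree at most $n$. The Cauchy–Schwarz inequality and Cauchy's estimates give
$$\|F\|_\Omega\le C\|K_0F\|_K,\qquad\|F-F_n\|_\Omega^2\le\frac{C^n}{n!}\|K_0F\|_K^2,\qquad\|K_0P\|_K^2\le C^nn!\,\|P\|_\Omega^2.\tag{6.1}$$

If $\|F\|_\Omega\le1$, then $|F|\ge\frac12\|F\|_\Lambda$ on a ball of radius $c\|F\|_\Lambda$ centered in $\Lambda$. So (H4) gives, for some $\gamma>0$,
$$\|F\|_\Lambda\le C\|F\|_\mu^\gamma\qquad\text{whenever }\|F\|_\Omega\le1.\tag{6.2}$$

The norms $\|K_0F\|_\mu$ and $\|F\|_\mu$ are comparable. Hence Proposition 1, (6.1) and the min-max principle give $N(\lambda)=O(\ell^D)$.

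Fix $\pi$ from Proposition 2. Each irreducible component $Z_i$ of $Z$ contains a piece of $\Lambda$, namely the points lying on no other component. So $\pi(\Lambda\cap Z_i)$ is not pluripolar. In particular the coordinates of $\pi$ are algebraically independent on $Z_i$, and $\dim Z_i\ge D$.

### 6.1 The case of finite degree

Suppose $\dim Z=D$. The polynomials of degree at most $n$, restricted to $Z$, form a space of dimension $H(n)\sim\delta n^D/D!$. Requiring $F_n|_Z=0$ and using (6.1), we get
$$N(C^n/n!)\le H(n).\tag{6.3}$$

For the lower bound we use Sadullaev's theorem [19]. It says that if $E$ is a compact non-pluripolar subset of an irreducible algebraic variety, then on each bounded part of the variety $|P|\le C^{\deg P}\|P\|_E$ for all polynomials $P$. It applies to $\Lambda\cap Z_i$, because $\dim Z_i=D$ and the image of this set in $\mathbb C^D$ is not pluripolar.

Choose a generic linear map $\pi':\mathbb C^d\to\mathbb C^D$ and a generic linear form $h$. Over some closed ball $B\subset\mathbb C^D$, the set $Z$ consists of $\delta$ sheets on which $h$ takes distinct values. Consider the polynomials
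$$P=\sum_{j<\delta}h^j\cdot(P_j\circ\pi'),\qquad\deg P_j\le n.$$
Solving the Vandermonde system on the sheets and applying Sadullaev's theorem gives $\|P_j\|_B\le C^n\|P\|_\Lambda$. Hence these polynomials form a space of dimension $\delta\binom{n+D}{D}$ on which $\|P\|_\Omega\le C^n\|P\|_\Lambda$.

Applying (6.2) to $P/\|P\|_\Omega$, we get $\|P\|_\Omega\le C^n\|P\|_\mu$. By (6.1) and the min-max principle,
$$N\big(1/(C^nn!)\big)\ge\delta\binom{n+D}{D}.\tag{6.4}$$
Since $\log(C^{\pm n}n!)\sim n\log n$, inequalities (6.3) and (6.4) prove (3.2) in this case.

### 6.2 The case of infinite degree

We show that few eigenvalues force algebraicity, following the plan of Bombieri's theorem on algebraic values [9]. Our auxiliary polynomials will be small to high order in only one direction, so we need a fiberwise version of his last step. Using positivity to obtain a pluripolar exceptional set is the idea of Xia's analytic Bertini theorem [26].

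**Lemma 5.** *Let $u\not\equiv-\infty$ be psh on $\mathbb C^D\times\mathbb C$, with $u(z,w)\le C\log(2+|z|+|w|)$. There are a polynomial $Q\ne0$ and a pluripolar set $Y\subset\mathbb C^D$ such that $Q(z,w)=0$ whenever $z\notin Y$ and $e^{-u(z,\cdot)}$ is not integrable near $w$.*

*Proof.* Put $\varphi=u+3(D+1)\log(1+|z|^2+|w|^2)$. Let $\mathcal A$ be the space of entire functions which are square integrable for the weight $e^{-\varphi}\prod_j(1+|z_j|^2)^{-2}$. It is nonzero by the Hörmander–Bombieri theorem [9]. By the growth assumption, it consists of polynomials of bounded degree.

Let $\mathcal A|_z$ be its restriction to the line over $z$, and let $J=\max_z\dim\mathcal A|_z\ge1$. Let $H_z$ be the space of entire functions of $w$ which are square integrable for $e^{-\varphi(z,\cdot)}$.

The Ohsawa–Takegoshi theorem [18] extends holomorphic functions which are square integrable for a psh weight from a hyperplane $\{z_j=a\}$, at the cost of a factor $(1+|z_j-a|^2)^{-2}$ in the weight. Applied $D$ times, it gives $H_z\subset\mathcal A|_z$ for every $z$. Fubini's theorem gives the reverse inclusion for almost every $z$. Hence $\dim H_z=J$ almost everywhere.

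We claim that $Y=\{z:\dim H_z<J\}$ is pluripolar. Let $e:\mathbb C^J\to\mathbb C^J$ be given by the elementary symmetric functions, and define a psh function $\Phi$ by
$$\Phi(z,e(w_1,\dots,w_J))=\sum_i\varphi(z,w_i).$$
The Jacobian of $e$ is $\pm\prod_{i<j}(w_i-w_j)$. Composing with $e$ and multiplying by this Jacobian identifies the Bergman space of the weight $e^{-\Phi(z,\cdot)}$ with the antisymmetric part of $H_z^{\otimes J}$. So its Bergman kernel $\mathcal K_z$ vanishes identically exactly when $z\in Y$.

By Berndtsson's theorem [6], the function $\log\mathcal K_z(a,a)$ is psh in $(z,a)$ unless it is identically $-\infty$. The latter is excluded because $Y\ne\mathbb C^D$. Fixing a suitable $a$ proves the claim.

For $z\notin Y$ we have $H_z=\mathcal A|_z$. So any nonzero $Q\in\mathcal A$ satisfies $Q(z,\cdot)\in H_z$ for these $z$, and it has the required zeros. □

Suppose now that the expression in (3.2) stays bounded along a sequence $\lambda\to0$. Put $n=\lfloor\ell/(2\log\ell)\rfloor$, so that
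$$N(\lambda)\le Cn^D,\qquad\lambda\le n^{-2n}.$$
Let $h$ be any linear form on $\mathbb C^d$. For a polynomial $P(z,w)$ of degree at most $n$ on $\mathbb C^{D+1}$, put
$$P^{(j)}(x)=\frac1{j!}(\partial_w^jP)(\pi x,h(x)).$$
Require $K_0P^{(j)}$ to be orthogonal in $\mathcal H_K$ to the first $N(\lambda)$ eigenfunctions, for every $j<\theta n$. If $\theta>0$ is small and fixed, these are fewer than $n^{D+1}/(D+1)!$ conditions. So there is a nonzero solution $P_n$. Normalize it to have supremum $1$ on a fixed ball containing the unit neighborhood of $(\pi,h)(\Omega)$.

Cauchy's estimates give $\|P_n^{(j)}\|_\Omega\le1$ for all $j$. For $j<\theta n$, orthogonality and (6.1) give
$$\|P_n^{(j)}\|_\mu^2\le C^nn!\,\lambda\le(C/n)^n.$$
By (6.2) and Taylor's formula,
$$|P_n(\pi x,h(x)+\zeta)|\le C(C/n)^{\gamma n/2}+2|\zeta|^{\theta n},\qquad x\in\Lambda,\ |\zeta|\le\tfrac12.\tag{6.5}$$

Let $u$ be the upper semicontinuous regularization of $\limsup\frac1n\log|P_n|$. It is psh with logarithmic growth, and $u\not\equiv-\infty$ by Hartogs' lemma. By the Bedford–Taylor theorem (see [13]), it equals the upper limit outside a pluripolar set. That set meets the line over $z$ in a set of area zero, except for $z$ in a pluripolar set $Y'$. So (6.5) gives
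$$u(\pi x,h(x)+\zeta)\le\theta\log|\zeta|$$
for almost every small $\zeta$, whenever $x\in\Lambda$ and $\pi x\notin Y'$.

Apply Lemma 5 to $2u/\theta$. The set $\{x\in\Lambda:Q(\pi x,h(x))\ne0\}$ is open in $\Lambda$, and $\pi$ maps it into $Y\cup Y'$. By Proposition 2 it is empty. Thus on each $Z_i$ the form $h$ is algebraic over the coordinates of $\pi$. Since $h$ was arbitrary, $\dim Z=D$.

Consequently the limit in (3.2) is infinite when $\dim Z>D$. This proves Theorem 2. □

## 7 Error Analysis for Online Learning on the Attractor

It remains to pass from eigenvalues to risks. The analysis of averaging follows Bach and Moulines [3], with a correction for the varying marginals.

Let $L_t$ be the integral operator of $\rho_X^{(t)}$. For a bounded operator $B$ on $\mathcal H_K$, the function $x\mapsto\langle BK_x,K_x\rangle_K$ has Lipschitz norm at most $C\|B\|$. So (2.1) gives
$$|\operatorname{tr}B(L_t-L)|\le C\alpha^t\|B\|,\qquad\|L_t-L\|\le C\alpha^t.\tag{7.1}$$

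*Proof of Theorem 1.* Fix $0<\epsilon<1$, and take $T$ so large that $p(1+\lambda)\le1$.

The *first step* bounds the residuals. Put
$$e_t=f_t-f_\rho,\qquad A_t=(1-p\lambda)I-pK_{x_t}\otimes K_{x_t}.$$
Then $\|A_t\|\le1-p\lambda$ and $A_t^2\le I-pK_{x_t}\otimes K_{x_t}$. Write $e_t=b_t+\eta_t$, where $b_1=-f_\rho$, $\eta_1=0$ and
$$b_{t+1}=A_tb_t-p\lambda f_\rho,\qquad\eta_{t+1}=A_t\eta_t+p(y_t-f_\rho(x_t))K_{x_t}.$$
By induction $\|b_t\|_K\le1$. It follows that
$$\|b_{t+1}\|_K^2\le\|b_t\|_K^2-p\,b_t(x_t)^2+3p\lambda,$$
and therefore $\sum_{t\le T}b_t(x_t)^2\le4/p$.

Given the inputs, $\eta_t$ has mean zero and covariance at most $pM^2I$. This follows by induction from
$$pM^2A_t^2+p^2M^2K_{x_t}\otimes K_{x_t}\le pM^2I.$$
Consequently
$$\mathbb E\big((f_t(x_t)-y_t)^2\mid x_1,\dots,x_T\big)\le(1+p)M^2+b_t(x_t)^2.\tag{7.2}$$

The *second step* estimates the average. The vectors $\chi_t=(f_t(x_t)-y_t)K_{x_t}-L_te_t$ are martingale differences. With $A=I-p(L+\lambda)$, the algorithm reads
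$$e_{t+1}=Ae_t-p\big(\lambda f_\rho+(L_t-L)e_t+\chi_t\big).$$
Put $B_t=(L+\lambda)^{-1}(I-A^{T-t})$. Iterating and summing gives
$$T(\bar f_T-f_\rho)=\frac1pB_0e_1-\sum_{t<T}B_t\big(\lambda f_\rho+(L_t-L)e_t\big)-\sum_{t<T}B_t\chi_t.\tag{7.3}$$
We have $B_tLB_t\le B$, where $B=L(L+\lambda)^{-2}$ and $\|B\|\le T$. Also $\|e_t\|_K\le Ct$. By (7.1), the first two terms on the right of (7.3) have $L^2_\mu$ norm $O(\sqrt T/p)$.

For the last term, orthogonality of the martingale differences, (7.2) and (7.1) give
$$\mathbb E\Big\|\sum_{t<T}B_t\chi_t\Big\|_\mu^2\le\sum_{t<T}\mathbb E\Big((f_t(x_t)-y_t)^2\langle BK_{x_t},K_{x_t}\rangle_K\Big)\le(1+p)M^2T\operatorname{tr}(BL)+O(T/p).$$
By Theorem 2, $\sum_j\sigma_j^a<\infty$ for every $a>0$. Hence
$$\operatorname{tr}(BL)=\sum_j\frac{\sigma_j^2}{(\sigma_j+\lambda)^2}\le N(T^{-1-\epsilon})+O(1).$$
Theorem 2 also gives $p^{-2}=o(N(T^{-1-\epsilon}))$. So the risk of $\bar f_T$ is at most
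$$(1+o(1))\,M^2N(T^{-1-\epsilon})/T.\tag{7.4}$$

The *third step* bounds the minimax risk from below. Let $J=N(T^{-1+\epsilon})$, and let $\psi_1,\dots,\psi_J\in\mathcal H_K$ be the first eigenfunctions, normalized in $L^2_\mu$. They are orthogonal in $\mathcal H_K$, with $\|\psi_j\|_K^2\le T^{1-\epsilon}$.

Take $f_\rho=\sum_j\theta_j\psi_j$, where the $\theta_j$ are independent with density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$ and $a=T^{-1/2+\epsilon/4}$. This prior has Fisher information $\pi^2/a^2=o(T)$ in each coordinate. Moreover
$$\|f_\rho\|_X^2\le\|f_\rho\|_K^2\le JT^{-\epsilon/2}\to0.$$
Let the labels take the values $\pm M$ with mean $f_\rho(x)$. By (7.1), the Fisher information of the sample about $\theta_j$ is
$$\sum_{t\le T}\int\frac{\psi_j^2}{M^2-f_\rho^2}\,d\rho_X^{(t)}\le\frac{T+CT^{1-\epsilon}}{M^2-o(1)}.$$
The van Trees inequality [12] bounds the Bayes squared error for $\theta_j$ below by the reciprocal of the sum of the mean sample information and the prior information. Summing over $j$ and using Bessel's inequality, we find that the minimax risk is at least
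$$(1-o(1))\,M^2N(T^{-1+\epsilon})/T.\tag{7.5}$$

The *last step* combines these estimates. Both risks lie between (7.5) and (7.4). Theorem 2 therefore gives $\mathcal R_T=O((\log T)^D/T)$. It also places the lower and upper limits in (3.1) between $(1-\epsilon)^DM^2\delta/D!$ and $(1+\epsilon)^DM^2\delta/D!$. Letting $\epsilon\to0$ proves Theorem 1. □
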